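# How Many States Are Enough? Near-Optimality of Randomized Sparse Feedback among All Controllers

Claude

*Autonomous unpublished manuscript*

## Abstract

Randomized sparse feedback applies a fixed gain to a few state coordinates, selected at each step by independent coin flips. We ask how many coordinates are needed to perform like full-state feedback, and whether a more elaborate controller needs fewer. Our lower bounds hold for every causal controller, including nonlinear ones that have memory and select sensors adaptively.

Consider a stabilizable linear system with $m$ inputs and a quadratic cost with identity state weight. We require an expected cost at most $1+\varepsilon$ times that of the full-state linear quadratic regulator (LQR), on every disturbance sequence fixed in advance. Coin flips with the LQR gain achieve this with $S$ readings per step, where $S$ is an explicit function of the Riccati solution $P$. We prove that every controller needs at least $\big(\sqrt{S/(1+\varepsilon)}-\sqrt{m\|P\|}\big)_+^2$ readings. The two bounds agree to leading order when $\varepsilon$ is small and $S\gg m\|P\|$.

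For tracking the trajectory of a given stabilizing gain with relative squared error $\varepsilon\le1/100$, we obtain a guarantee without any size condition. Coin flips followed by a linear time-invariant filter match every controller up to a factor $2+O(\sqrt\varepsilon)$ in squared error and $1+O(\sqrt\varepsilon)$ in readings. The factor $2$ is sharp. Both results follow from a general convex lower bound for worst-case quadratic specifications. In an example with $10^6$ states and a $1\%$ cost margin, the optimum lies between $1220$ and $1383$ readings per step, while deterministic controllers need more than $996{,}000$.

## Introduction

In a large system, reading the whole state at every step can cost more than computing or applying the input. Hadach, El Hammouti, Bergou and Saoud (2025) proposed a simple remedy: read coordinate $i$ with probability $p_i$, divide it by $p_i$, set the unread coordinates to zero, and apply a fixed gain. Under a singular-value assumption on the dynamics, they gave sufficient conditions for asymptotic mean-square stability (AMSS). In one of their simulations, $0.3\%$ of the coordinates gave performance close to that of full-state feedback. They left the tightness of their conditions and the treatment of disturbances to future work.

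Their experiment raises a question that sufficient conditions cannot answer. How many readings does performance close to full-state feedback actually require? A controller could run an observer, correlate its choices, choose the next sensor from the values already seen, or process its data nonlinearly. Independent coin flips use none of these options.

We show that these options give little advantage when performance is required on every disturbance. Throughout, disturbances may enter every coordinate, and they do not depend on the controller's random choices.

Our contributions are the following.

- **A converse for all controllers.** Any controller that meets a worst-case quadratic specification (Definition 2) yields a feasible point of a convex program with no larger expected sparsity (Theorem 1). The variables are a linear time-invariant filter and one probability per sensor.
- **The number of states for near-LQR cost.** We give explicit bounds for every stabilizable system (Theorem 2). When $\varepsilon$ is small and $S\gg m\|P\|$, the joint design of gain and sensing separates to leading order: keep the LQR gain, and take the probabilities from the Riccati equation.
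- **A sharp factor two.** For tracking a stabilizing gain with $\varepsilon\le1/100$, filtered coin flips lose at most a factor $2+6\sqrt\varepsilon$ in squared error, at nearly the same sparsity (Theorem 3). We assume only that $B$ has full column rank.
- **The need for randomness.** A deterministic controller with near-LQR cost must read almost every coordinate when the gain is evenly spread and $S\gg m\|P\|$ (Proposition 3).

## Related work

**Sparse feedback and fading channels.** Lin, Fardad and Jovanović (2013) design fixed sparse gains by regularized optimization. Elia (2005) and Xiao, Xie and Qiu (2012) study mean-square stabilization by linear controllers over fading channels. The closest work is Hadach et al. (2025), which adapts the gradient sparsifier of Wangni et al. (2018). Our upper bounds use their variance computation, and our probabilities have the same form as those in their Theorem 2. The main new ingredient is the converse.

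**Sensor scheduling.** Under a known Gaussian model, Meier, Peschon and Dressler (1967) showed that measurements can be scheduled offline. Le Ny, Feron and Dahleh (2011) derived a convex lower bound for scheduling Kalman filters. We use both ideas for auxiliary Gaussian disturbances. Tzoumas et al. (2018) give greedy guarantees for sensing and control co-design. Siami, Olshevsky and Jadbabaie (2018) approximate Gramians by sparse schedules. Antunes and Hespanha (2023) optimize the times at which the whole state is sampled. These works do not bound the number of coordinates needed by arbitrary randomized controllers under worst-case disturbances. Information-rate bounds (Kostina and Hassibi 2019; Li et al. 2026) count information rather than exact real readings.

**Monte Carlo complexity.** Bounding randomized algorithms through a prior on the input goes back to Bakhvalov (1959). Novak (1992) and Krieg (2019) study randomized approximation in Hilbert spaces. Mathé (1995) found the optimal error $1/(1+\sqrt s)$ for integrating an $L_2$ function from $s$ random values. The square roots in our bounds are a closed-loop, multi-input counterpart of this formula, and our sharpness example uses his shrunken estimator.

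**Nonlinear versus linear control.** Without a sensing budget, nonlinear time-varying control does not improve the optimal $H_\infty$ gain (Khargonekar and Poolla 1986). Theorem 1 is an approximate analogue under a budget. Its proof uses the parametrization of Youla, Jabr and Bongiorno (1976) and shift averaging as in Shamma and Dahleh (1991).

## Preliminaries

### Mathematical Notations

Signals are indexed by $k\ge0$. We write $\|\cdot\|$ for the Euclidean norm, the spectral norm, and the $\ell_2$ norm of a signal. We set $\|y\|_N^2=\sum_{k<N}\|y(k)\|^2$ and $a_+=\max(a,0)$.

A *filter* $F$ is a causal convolution with coefficients $F(0),F(1),\dots$. It is *stable* if its induced $\ell_2$ norm $\|F\|_\infty$ is finite. The symbol $e_i$ denotes the $i$-th basis vector, and also the signal equal to that vector at time $0$ and zero afterwards. Thus $Fe_i$ is an impulse response. For $y\ge 0$, the quotient $y/0$ is $0$ if $y=0$ and $+\infty$ otherwise.

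### Sensing Strategies

We consider
$$x(0)=w(0),\qquad x(k+1)=Ax(k)+Bu(k)+w(k+1),\tag{1}$$
where $x(k)\in\mathbb R^n$, $u(k)\in\mathbb R^m$, and $(A,B)$ is stabilizable. The disturbance $w\in\ell_2$ is deterministic and unknown to the controller.

A *strategy* has a random seed and unlimited memory. At time $k$ it reads coordinates of $x(k)$ exactly, one after another, then stops and outputs $u(k)$. Each decision is an arbitrary Borel function of the seed and of all values read so far. We set $c_i(k)=1$ if it reads $x_i(k)$, and $c_i(k)=0$ otherwise.

Fix a gain $K$ such that $D=A+BK$ has spectral radius below one. Let $\xi$ be the state of (1) under $u=Kx$. The map $w\mapsto\xi$ is a causal bijection of $\ell_2$. Define the stable filters
$$G=(zI-D)^{-1}B,\qquad T=GK,\qquad M=I+T .$$
For any strategy, the input deviation $\nu=u-Kx$ satisfies
$$x=\xi+G\nu,\qquad u=K\xi+(I+KG)\nu.\tag{2}$$

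Now let the $c_i(k)$ be independent Bernoulli variables with parameters $p_i$. Put $\mathcal C(k)=\mathrm{Diag}(c_i(k)/p_i)$, with a zero entry when $p_i=0$. Given a stable filter $Q$, the *linear Bernoulli controller* $(Q,p)$ is
$$u=K\mathcal Cx+\hat\nu,\qquad \hat\nu=Q(\mathcal Cx-G\hat\nu).\tag{3}$$
It is well defined because $G(0)=0$. For $Q=0$ it is the memoryless controller of Hadach et al.

### Stability Alone Needs One State

We first explain why a comparison with all strategies needs a performance requirement.

**Proposition 1.** *For every stabilizable $(A,B)$ there are a constant gain $K_0$ and a periodic sequence $E(k)\in\{0,e_1e_1^\top,\dots,e_ne_n^\top\}$, of period at most $n(n+1)!$, such that $x(k+1)=(A+BK_0E(k))x(k)$ is exponentially stable. Stability is preserved if any fixed number of idle steps is appended to the period.*

Thus at most one coordinate per step suffices for stability, at an arbitrarily small average rate and without storing any reading. The statement says nothing about transients. Constant gains with periodic access were studied by Hristu and Morgansen (1999). Artstein and Weiss (2005) proved a related nullification theorem with time-varying gains.

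## Problem Formulation

**Definition 1.** Given sensing weights $\omega_i\in[0,1]$, the *expected sparsity* of a strategy is
$$ES=\limsup_{N\to\infty}\ \sup_{w\in\ell_2}\ \frac1N\,\mathbb E\sum_{k<N}\sum_{i=1}^n\omega_ic_i(k).$$

For (3), this is $\sum_i\omega_ip_i$, as in Hadach et al. With unit weights it counts readings per step.

**Definition 2.** A *specification* is a triple of stable filters $(Z_1,Z_2,W)$ such that $Z_2$ has a stable causal left inverse. A strategy *meets* it if $z=Z_1\xi+Z_2\nu$ satisfies $\mathbb E\|z\|^2\le\|W\xi\|^2$ for every $w\in\ell_2$.

Let $R\succ0$ and $J=\sum_k\big(\|x(k)\|^2+u(k)^\top Ru(k)\big)$. Any positive diagonal state weight reduces to this one by rescaling coordinates. Let $J^\circ$ be the cost of $u=Kx$ on the same disturbance. We use three specifications.

1. **Cost:** $\mathbb EJ\le(1+\varepsilon)J^\circ$, where $K$ is the LQR gain. Here
$$Z_1=\begin{bmatrix}I\\R^{1/2}K\end{bmatrix},\qquad Z_2=\begin{bmatrix}G\\R^{1/2}(I+KG)\end{bmatrix},\qquad W=\sqrt{1+\varepsilon}\,Z_1 .$$
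A left inverse of $Z_2$ is $[-K\ \ R^{-1/2}]$.
2. **Tracking with accuracy $\varepsilon$:** $\mathbb E\|x-\xi\|^2\le\varepsilon\|\xi\|^2$, where $K$ is any stabilizing gain and $\operatorname{rank}B=m$. Here $Z_1=0$, $W=\sqrt\varepsilon I$, and $Z_2$ is $G$ advanced by one step. A left inverse is $(B^\top B)^{-1}B^\top(I-z^{-1}D)$.
3. **Gain:** $\mathbb EJ\le\gamma^2\|w\|^2$. Here $Z_1,Z_2$ are as in the first case and $W=\gamma(I-z^{-1}D)$.

Each of them implies $\sum_k\mathbb E\|x(k)\|^2<\infty$ for every initial state, and hence AMSS.

> **Problem 1.** Determine the infimum $ES^\star$ of the expected sparsity over all strategies that meet a given specification, and find a controller that comes close to it.

## Main Results

For a stable filter $Q$, write $\Phi=Z_1+Z_2Q$ and $L=K+QM$. We begin with the guarantee given by coin flips.

**Proposition 2.** *Suppose that $\theta=\max_i(1/p_i-1)\|Z_2Le_i\|^2$ is finite. Under the controller (3), for every $w$ and $N$,*
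$$\mathbb E\|z\|_N^2\le\|\Phi\xi\|^2+\theta\,\mathbb E\|x\|_N^2 .$$

The first term measures the mean response, and the second measures sampling noise. Our main theorem shows that the same two quantities constrain every strategy.

**Theorem 1.** *If a strategy with expected sparsity $s$ meets a specification, then there are a stable filter $Q$ and $p\in[0,1]^n$ with $\sum_i\omega_ip_i\le s$ such that*
$$\|\Phi\xi\|\le\|W\xi\|\qquad\text{for all }\xi\in\ell_2,\tag{4}$$
$$\|\Phi Me_i\|^2+\Big(\frac1{p_i}-1\Big)\|Z_2Le_i\|^2\le\|WMe_i\|^2\qquad\text{for all }i.\tag{5}$$
*These conditions are jointly convex in $(Q,p)$.*

The signal $\xi=Me_i$ corresponds to a disturbance that displaces coordinate $i$ for one step and then cancels itself. At the moment of reading, such a displacement can look like part of a widespread deviation. A controller that rarely reads coordinate $i$ must react strongly when it does. Condition (5) bounds the cost of that reaction.

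### Near-LQR cost

Let $P$ be the stabilizing solution of
$$P=I+A^\top PA-K^\top HK,\qquad H=R+B^\top PB,\qquad K=-H^{-1}B^\top PA .$$
Define
$$\kappa_i=\|H^{1/2}Ke_i\|^2,\qquad p_i^\star=\frac{\kappa_i}{\kappa_i+\varepsilon/(1+\varepsilon)},\qquad S=\sum_i\omega_ip_i^\star.\tag{6}$$

**Theorem 2.** *For every stabilizable $(A,B)$, $R\succ0$ and $\varepsilon>0$, the cost specification satisfies*
$$\Big(\sqrt{S/(1+\varepsilon)}-\sqrt{m\|P\|}\Big)_+^2\ \le\ ES^\star\ \le\ S.$$
*The memoryless controller $u(k)=K\mathcal C(k)x(k)$ with probabilities $p^\star$ meets the specification with expected sparsity $S$.*

In particular, $ES^\star/S\to1$ along any sequence of problems with $\varepsilon\to0$ and $m\|P\|/S\to0$. If also the weights are one and $\max_i\kappa_i/\varepsilon\to0$, then
$$ES^\star=(1+o(1))\,\frac{\operatorname{tr}(A^\top PA-P+I)}{\varepsilon}.$$

> **Algorithm 1: Compute the gain and the Bernoulli parameters**
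>
> **Input:** stabilizable $(A,B)$, $R\succ0$, $\varepsilon>0$.
> 1. Solve the Riccati equation for $P$, $H$ and $K$.
> 2. Compute $p^\star$ from (6).
>
> **Output:** $K$ and $p^\star$.

**Remark 1.** The probabilities do not depend on the sensing weights. Taking $\omega$ to be the indicator of a group of sensors gives a lower bound for that group alone. The bound holds even if all other sensors are read at every step.

**Proposition 3.** *Suppose a deterministic strategy meets the cost specification. When it is run with $w=0$, the set $U$ of coordinates left unread at any given step satisfies $\sum_{i\in U}\kappa_i\le\varepsilon m\|P\|$.*

If the $\kappa_i$ are equal and positive, a deterministic strategy therefore reads at least a fraction $1-\varepsilon m\|P\|/\sum_i\kappa_i$ of the state at each step of that run. This covers fixed sparse gains and periodic schedules with observers.

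### Tracking a given feedback

The lower bound of Theorem 2 is void when $S\le(1+\varepsilon)m\|P\|$. For tracking we obtain a similar formula, together with a guarantee that needs no size condition. Let $t_i=\|Te_i\|^2$, and define $p^\star$ and $S$ by (6) with $t_i$ in place of $\kappa_i$.

**Theorem 3.** *Let $\operatorname{rank}B=m$ and let $K$ be any stabilizing gain.*

1. *For $0<\varepsilon<1$, the tracking specification satisfies*
$$\Big((1-\sqrt\varepsilon)\sqrt{S/(1+\varepsilon)}-\sqrt m\Big)_+^2\le ES^\star\le S .$$
*The memoryless controller with probabilities $p^\star$ gives the upper bound.*
2. *If some strategy has accuracy $\varepsilon\le1/100$ and expected sparsity $s$, then some linear Bernoulli controller has accuracy $(2+6\sqrt\varepsilon)\varepsilon$ and expected sparsity at most $(1+3\sqrt\varepsilon)s$.*
3. *The constant $2$ in part 2 cannot be reduced, even for $m=1$ and unit weights.*

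### Stabilization with a margin

Theorem 1 also applies when no reference behavior is prescribed. The loss then depends on the required gain and on $\|A\|$, but not on $n$ or $m$.

**Corollary 1.** *Suppose some strategy with expected sparsity $s$ satisfies $\mathbb EJ\le\gamma^2\|w\|^2$ for all $w$. For every $\delta\in(0,1)$, some linear Bernoulli controller satisfies $\mathbb EJ\le\gamma^2\|w\|^2/(1-\delta)$ for all $w$, with expected sparsity at most $\gamma^2(1+\|A\|^2)s/\delta$.*

## Numerical Results

We evaluate the bounds on a network with one unstable collective mode. Let $b=n^{-1/2}(1,\dots,1)^\top$ and
$$A=\tfrac12I+\tfrac32bb^\top,\qquad B=b,\qquad R=1.$$
The matrix $P$ has eigenvalue $2+\sqrt5$ on $b$ and $4/3$ on $b^\perp$, and $\kappa_i=(7+3\sqrt5)/n$. The table gives readings per step for $n=10^6$. Its entries are computed from Theorem 2 and Proposition 3, without simulation.

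| $\varepsilon$ | Any strategy needs at least | Algorithm 1 uses at most | A deterministic strategy needs at least |
|---|---|---|---|
| 0.1 | 93 | 151 | 969,099 |
| 0.01 | 1,220 | 1,383 | 996,910 |
| 0.001 | 13,048 | 13,537 | 999,691 |

## Conclusion

We gave a convex lower bound on the sensing rate of every controller that meets a worst-case quadratic specification. It shows that memoryless coin flips with the LQR gain are optimal to leading order when $\varepsilon$ is small and $S\gg m\|P\|$. For accurate tracking, filtered coin flips are optimal up to an asymptotically sharp factor two in squared error.

Our guarantees do not cover disturbances that react to the coin flips, and the explicit cost formula needs a diagonal state weight. We also do not determine the smallest Bernoulli probabilities that give AMSS with no performance requirement.

## Appendix A

### Proof of Proposition 1

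Let $k_j$ be the columns of $K_0$, still to be chosen, and put $A_j=A+Bk_je_j^\top$. A *word* is a product of matrices from $\{A,A_1,\dots,A_n\}$. Every word preserves the controllable subspace $\mathcal X$. If $\mathcal X=0$, then $A$ is already stable. Otherwise we construct a word that vanishes on $\mathcal X$.

We maintain a set $U$ of indices whose gains are unassigned, and a word $\Pi$ that uses no $A_j$ with $j\in U$. The invariant is that the coordinates in $U$ determine each vector of $V=\Pi\mathcal X$. Initially $\Pi=I$ and $U=\{1,\dots,n\}$.

Suppose $r=\dim V\ge1$. There are a column $b$ of $B$ and $t<n$ with $\Pi A^tb\neq0$. Let $F:V\to V$ be the restriction of $\Pi A^{t+1}$. If $F$ is singular, replace $\Pi$ by $\Pi A^{t+1}\Pi$. The new image is a proper subspace of $V$, so the invariant holds.

If $F$ is invertible, put $f=F^{-1}\Pi A^tb\ne0$. Choose $j\in U$ with $f_j\ne0$, and choose $k_j$ so that $Bk_j=-b/f_j$. Then
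$$\Pi A^tA_jx=F(x-fx_j/f_j)\qquad(x\in V).$$
This map sends $V$ onto $FV_0$, where $V_0=\{x\in V:x_j=0\}$.

The vectors of $V$ that vanish on $U\setminus\{j\}$ form either the zero space or a line spanned by some $g$ with $g_j\neq0$. In the first case take $q=1$. In the second, the Cayley–Hamilton theorem expresses $I$ as a combination of $F^{-1},\dots,F^{-r}$. Hence some $1\le q\le r$ has $(F^{-q}g)_j\ne0$, that is, $g\notin F^qV_0$.

Replace $U$ by $U\setminus\{j\}$ and $\Pi$ by $(\Pi A^{t+1})^{q-1}\Pi A^tA_j\Pi$. The new image is $F^qV_0$, which has dimension $r-1$ and satisfies the invariant.

In both cases the word length obeys $\ell_{\rm new}+n\le(r+1)(\ell+n)$. We therefore reach $V=0$ with $\ell\le n(n+1)!$. Set the unassigned gains to zero. The final word vanishes on $\mathcal X$ and acts as $A^\ell$ on $\mathbb R^n/\mathcal X$, where $A$ is stable. Its spectral radius is thus below one, and the same holds after appending factors $A$. ∎

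### Proof of Proposition 2

Put $\zeta=(\mathcal C-I)x$. Then $\nu=K\zeta+\hat\nu$, and (2) gives $\mathcal Cx-G\hat\nu=\xi+M\zeta$. Hence
$$\nu=Q\xi+L\zeta,\qquad z=\Phi\xi+Z_2L\zeta .$$
A coordinate with $p_i=0$ does not contribute to $z$, because $\theta<\infty$ forces $Z_2Le_i=0$.

The state $x(k)$ is independent of the coins drawn at times $k$ and later. For $p_i>0$, the variables $\zeta_i(k)$ are therefore centered and pairwise uncorrelated, with variances $(1/p_i-1)\mathbb Ex_i(k)^2$. These variances are finite because $x(k)$ takes finitely many values. Expanding $\mathbb E\|z\|_N^2$ gives the claim. ∎

### Proof of Theorem 1

Put $Z_0=Z_1M-Z_2K$, so that $\Phi M=Z_0+Z_2L$. For fixed $\alpha$, the function
$$\|\alpha+y\|^2+(1/p-1)\|y\|^2=\|\alpha\|^2+2\langle\alpha,y\rangle+\|y\|^2/p\tag{7}$$
is jointly convex and lower semicontinuous in $y$ and $p\in[0,1]$. This proves the convexity of (5). That of (4) is immediate.

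**Step 1: Removing the feedback from the readings.** Let $\eta$ be the response of (1) to $w$ with $u=0$. Since $(I-z^{-1}D)\xi=w=(I-z^{-1}A)\eta$, we have $\xi=M\eta$. With $a=\nu+K\eta$, equation (2) becomes
$$x=\eta+Ga,\qquad u=(I+KG)a,\qquad z=Z_0\eta+Z_2a .$$
Because $G(0)=0$, the inputs through time $k$ determine $a(k)$, and the inputs before time $k$ determine $(Ga)(k)$. We may thus regard the strategy as reading coordinates of $\eta$ and producing $a$ causally.

Fix $N$. In Steps 2 and 3, signals are vectors on $[0,N)$ and filters are their block lower triangular sections. The index $j=(k,i)$ denotes a time and a coordinate, and $e_j$ is the corresponding basis vector.

Each $\eta\in\mathbb R^{nN}$ arises from the disturbance for which $\xi=M\eta$ on $[0,N)$ and $\xi=0$ afterwards. Write $\eta^\top\Omega\eta$, with $\Omega$ symmetric, for the full energy $\|W\xi\|^2$ of this signal. For every such $\eta$,
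$$\mathbb E\|z\|_N^2\le\eta^\top\Omega\eta,\qquad \mathbb E\sum_{k<N}\sum_i\omega_ic_i(k)\le s_NN,\tag{8}$$
where $s_N$ does not depend on $\eta$ and $\limsup s_N=s$.

**Step 2: A linear comparison for each Gaussian prior.** Let $\mathcal D$ be the set of pairs $(L,p)$ such that:

- $L$ is a block lower triangular matrix and $p\in[0,1]^{nN}$;
- $\sum_{k,i}\omega_ip_{(k,i)}\le s_NN$;
- $Le_j=0$ whenever $p_j=0$.

This set is convex. Define
$$f(L)=(Z_0+Z_2L)^\top(Z_0+Z_2L)-\Omega,$$
$$g_j(L,p)=f(L)_{jj}+(1/p_j-1)\|Z_2Le_j\|^2 .$$
We claim that for every $\Gamma_0\succeq0$ and every vector $\mu\ge0$, some $(L,p)\in\mathcal D$ satisfies
$$\operatorname{tr}(\Gamma_0f(L))+\sum_j\mu_jg_j(L,p)\le0.\tag{9}$$

Draw $\eta$, independently of the seed, from the centered Gaussian law with covariance $\Gamma=\Gamma_0+\mathrm{Diag}(\mu)$. Write $|X|_\Gamma^2=\operatorname{tr}(X\Gamma X^\top)$.

The section of $Z_2$ is injective. Cholesky factorization in reversed order gives $Z_2^\top Z_2=F^\top F$ with $F$ lower triangular and invertible. Set $V=-F^{-\top}Z_2^\top Z_0$ and $\Xi=Z_0^\top Z_0-V^\top V$. Then
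$$\|z\|_N^2=\sum_{k<N}\|(Fa)(k)-V_k\eta\|^2+\eta^\top\Xi\eta,\tag{10}$$
where $V_k$ is the $k$-th block row of $V$.

For a fixed set $I$ of indices, choose a matrix $\Lambda_k(I)$, with zero columns outside $I$, such that $\Lambda_k(I)\eta=\mathbb E[V_k\eta\mid\eta_I]$. Let $I_k$ be the random set of indices read through time $k$.

The event $\{I_k=I\}$ is determined by the seed and $\eta_I$: one can simulate the strategy until it finishes step $k$ or asks for an index outside $I$. On this event, $(Fa)(k)$ is determined by the same variables. The Gaussian residual $(V_k-\Lambda_k(I))\eta$ is centered and independent of them. Summing over $I$ gives
$$\mathbb E\|(Fa)(k)-V_k\eta\|^2\ge\sum_I\Pr(I_k=I)\,|\Lambda_k(I)-V_k|_\Gamma^2 .$$

Let $\Lambda$ be the random matrix with block rows $\Lambda_k(I_k)$, and put $\tilde L=F^{-1}\Lambda$. It is block lower triangular, and its column $j$ vanishes unless index $j$ is read. By (10),
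$$\mathbb E\|z\|_N^2\ge\mathbb E\,|Z_0+Z_2\tilde L|_\Gamma^2 .$$

Set $L=\mathbb E\tilde L$ and $p_j=\Pr(j\text{ is read})$. By (8), $(L,p)\in\mathcal D$. The Cauchy–Schwarz inequality gives $\mathbb E\|Z_2\tilde Le_j\|^2\ge\|Z_2Le_j\|^2/p_j$. Since $\Gamma\succeq\mathrm{Diag}(\mu)$,
$$\begin{aligned}\mathbb E\,|Z_0+Z_2\tilde L|_\Gamma^2&=|Z_0+Z_2L|_\Gamma^2+\mathbb E\,|Z_2(\tilde L-L)|_\Gamma^2\\&\ge|Z_0+Z_2L|_\Gamma^2+\sum_j\mu_j(1/p_j-1)\|Z_2Le_j\|^2 .\end{aligned}$$
Finally, (8) gives $\mathbb E\|z\|_N^2\le\operatorname{tr}(\Gamma\Omega)$. This proves (9).

**Step 3: One comparison for all priors.** The map $f$ is convex in the semidefinite order, and each $g_j$ is convex by (7). Hence
$$\mathcal A=\{(X,y):X\succeq f(L),\ y\ge g(L,p)\text{ for some }(L,p)\in\mathcal D\}$$
is convex. For $\delta>0$, let $\mathcal B$ be the open convex set $\{(X,y):X\prec\delta I,\ y_j<\delta\text{ for all }j\}$.

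If these sets were disjoint, some nonzero linear functional $(\Gamma_0,\mu)$ would be at least as large on $\mathcal A$ as its supremum on $\mathcal B$. Finiteness of that supremum forces $\Gamma_0\succeq0$ and $\mu\ge0$. The supremum then equals $\delta(\operatorname{tr}\Gamma_0+\sum_j\mu_j)>0$, which contradicts (9).

So the sets intersect for every $\delta>0$. The section of $M$ is invertible, and we choose $\delta\le1/N$ with $\delta\|M^{-1}\|^2\le1/N$. Let $(L_N,p^N)$ be a corresponding pair, and put $Q_N=(L_N-K)M^{-1}$. For every $\xi$ supported in $[0,N)$ and every $j$,
$$\|(Z_1+Z_2Q_N)\xi\|_N^2\le\|W\xi\|^2+\|\xi\|^2/N,\qquad g_j(L_N,p^N)\le1/N.\tag{11}$$

**Step 4: Time invariance.** By (11) and the stable left inverse of $Z_2$, the norms $\|Q_N\|$ are bounded uniformly in $N$. A diagonal argument gives a subsequence along which all the following limits exist:
$$Q(l)=\lim\frac1N\sum_{k<N-l}Q_N(k+l,k),\qquad p_i=\lim\frac1N\sum_{k<N}p^N_{(k,i)} .$$
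These satisfy $\sum_i\omega_ip_i\le s$.

Fix a window length $h$. For $0\le k\le N-h$, take the principal block of $Q_N$ on the times $[k,k+h)$. The average of these blocks converges to the length-$h$ section of the filter $Q$, since the boundary terms are $O(h/N)$. For causal matrices, such a block of a product is the product of the blocks.

Apply the first inequality in (11) to the shifts of a signal $\xi$ supported in $[0,h)$, and keep only the output inside each window. Averaging and convexity give $\|\Phi\xi\|_h\le\|W\xi\|$. Letting $h\to\infty$ proves (4) for finitely supported $\xi$. It follows that $Z_2Q$, and hence $Q$, is stable, and (4) extends to $\ell_2$.

Next consider $g_{(k,i)}\le1/N$. Restricting its two squared norms to $[k,k+h)$ can only decrease them. The numbers $\Omega_{(k,i),(k,i)}$ are bounded and tend to $\|WMe_i\|^2$ as $N-k\to\infty$. Averaging over $k$ and using (7), we obtain
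$$\|\Phi Me_i\|_h^2+(1/p_i-1)\|Z_2Le_i\|_h^2\le\|WMe_i\|^2$$
with $L=K+QM$. Letting $h\to\infty$ proves (5). ∎

### Proof of Theorem 2

With $x^+=Ax+Bu$, the Riccati equation gives
$$\|x\|^2+u^\top Ru+(x^+)^\top Px^+=x^\top Px+\|H^{1/2}(u-Kx)\|^2 .$$
Thus, for an undisturbed trajectory in $\ell_2$ that starts from $v$,
$$J=v^\top Pv+\|H^{1/2}\nu\|^2.\tag{12}$$
Taking $v=0$ shows that $\|Z_2\nu\|=\|H^{1/2}\nu\|$ for all $\nu\in\ell_2$.

*Upper bound.* For $Q=0$ we have $\|Z_2Le_i\|^2=\kappa_i$, so $p^\star$ gives $\theta\le\varepsilon/(1+\varepsilon)$. Proposition 2 and $\|x\|_N\le\|z\|_N$ imply $\mathbb E\|z\|_N^2\le(1+\varepsilon)J^\circ$. Let $N\to\infty$.

*Lower bound.* Take a strategy that meets the specification with expected sparsity $s$, and let $(Q,p)$ be given by Theorem 1. Apply (4) to the disturbance consisting only of an initial state $v$. By (12),
$$\|H^{1/2}Q(0)v\|^2\le\|H^{1/2}Q\xi\|^2\le\varepsilon\,v^\top Pv .$$
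The matrix $Q(0)$ has rank at most $m$. The numbers $\beta_i=\|H^{1/2}Q(0)e_i\|$ therefore satisfy $\sum_i\beta_i^2\le\varepsilon m\|P\|$.

For this specification, $Z_0=Z_1M-Z_2K=[I\ \ 0]^\top$. The signal $Z_0e_i$ is orthogonal to every output of $Z_2$, because $G(0)=0$. Hence
$$\|\Phi Me_i\|^2=1+\|H^{1/2}Le_i\|^2,\qquad\|Z_1Me_i\|^2=1+\kappa_i .$$
Condition (5) becomes
$$\|H^{1/2}Le_i\|^2\le p_i\big(\varepsilon+(1+\varepsilon)\kappa_i\big).$$
Since $L(0)=K+Q(0)$, we also have $\|H^{1/2}Le_i\|\ge\sqrt{\kappa_i}-\beta_i$. Together these give
$$\sqrt{\frac{p_i^\star}{1+\varepsilon}}=\sqrt{\frac{\kappa_i}{\varepsilon+(1+\varepsilon)\kappa_i}}\le\sqrt{p_i}+\frac{\beta_i}{\sqrt\varepsilon}.$$
The triangle inequality in the $\omega$-weighted Euclidean norm, with $\omega_i\le1$, yields $\sqrt{S/(1+\varepsilon)}\le\sqrt s+\sqrt{m\|P\|}$. ∎

### Proof of Proposition 3

For $w=0$ we have $J^\circ=0$, so the strategy applies zero input. Let $U$ be its unread set at time $k$ in that run.

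Now let $w(k)=v$ be supported in $U$, with $w$ zero at all other times. The strategy sees the same values through time $k$, so $u(k)=0$. Its cost is finite, and (12) gives $J\ge v^\top Pv+\|H^{1/2}Kv\|^2$. Since $J^\circ=v^\top Pv$, we obtain $\|H^{1/2}Kv\|^2\le\varepsilon\|P\|\|v\|^2$.

The columns of $H^{1/2}K$ indexed by $U$ form a matrix of rank at most $m$. Its squared Frobenius norm $\sum_{i\in U}\kappa_i$ is therefore at most $\varepsilon m\|P\|$. ∎

### Proof of Theorem 3

Take a strategy with accuracy $\varepsilon$ and expected sparsity $s$, and let $(Q,p)$ be given by Theorem 1. Put $r_i=\|GLe_i\|$. Since $T(0)=0$, we have $\|Me_i\|^2=1+t_i$. Conditions (4) and (5) imply
$$\|GQ\|_\infty^2\le\varepsilon,\qquad(1/p_i-1)r_i^2\le\varepsilon(1+t_i).\tag{13}$$

**Part 1.** Let $\beta_i=\|GQe_i\|$. The frequency response of $GQ$ has rank at most $m$, so Parseval's identity gives $\sum_i\beta_i^2\le m\varepsilon$. From $GL=T+GQT+GQ$ we obtain
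$$r_i\ge(1-\sqrt\varepsilon)\sqrt{t_i}-\beta_i .$$
By (13), $\sqrt{p_i}\ge\phi_i(r_i)$, where $\phi_i(r)=r/\sqrt{r^2+\varepsilon(1+t_i)}$. This function is increasing and $\varepsilon^{-1/2}$-Lipschitz. Hence
$$\sqrt{p_i}+\frac{\beta_i}{\sqrt\varepsilon}\ge\phi_i\big((1-\sqrt\varepsilon)\sqrt{t_i}\big)\ge(1-\sqrt\varepsilon)\sqrt{\frac{p_i^\star}{1+\varepsilon}} .$$
The weighted triangle inequality proves the lower bound.

Under the controller $(0,p^\star)$, the error $x-\xi=T\zeta$ is centered. Proposition 2 gives
$$\mathbb E\|x-\xi\|_N^2\le\frac\varepsilon{1+\varepsilon}\big(\|\xi\|^2+\mathbb E\|x-\xi\|_N^2\big),$$
which proves the upper bound.

**Part 2.** Set $p_i'=p_i$ if $t_i\le\sqrt\varepsilon$, and $p_i'=1$ otherwise. In the second case, $\varepsilon(1+t_i)\le\tau t_i$ with $\tau=\varepsilon+\sqrt\varepsilon\le1.1\sqrt\varepsilon$. Since $GL=T+GQM$, we have $r_i\ge(1-\sqrt\tau)\sqrt{t_i}$. By (13),
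$$\frac1{p_i}-1\le\frac{\tau}{(1-\sqrt\tau)^2}\le3\sqrt\varepsilon .$$
Thus $p_i'\le(1+3\sqrt\varepsilon)p_i$ for every $i$.

The controller $(Q,p')$ has $\theta\le\varepsilon(1+\sqrt\varepsilon)$. For $\xi\neq0$, put $\rho^2=\mathbb E\|x-\xi\|_N^2/\|\xi\|^2$. Proposition 2 gives
$$\rho^2\le\varepsilon+\varepsilon(1+\sqrt\varepsilon)(1+\rho)^2 .$$
This implies $\rho\le1.45\sqrt\varepsilon(1+\rho)$, so $\rho\le1.7\sqrt\varepsilon$. Substituting back yields $\rho^2\le(2+6\sqrt\varepsilon)\varepsilon$ for every $N$.

**Part 3.** Let $b=n^{-1/2}(1,\dots,1)^\top$, $A=\lambda bb^\top$, $B=b$ and $K=-\lambda b^\top$, with $0<\lambda<1$. Then $D=0$ and $x(k+1)-\xi(k+1)=b\,\nu(k)$.

At each step, read one uniformly random coordinate $i$ and apply $u=-\frac\lambda2\sqrt n\,x_i$. Direct expansion gives $\mathbb E[\nu(k)^2\mid x(k)]=\lambda^2\|x(k)\|^2/4$. Hence $\rho\le\frac\lambda2(1+\rho)$, so this strategy has sparsity $1$ and accuracy $\varepsilon=\lambda^2/(2-\lambda)^2$.

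Now take any linear Bernoulli controller with accuracy $\varepsilon'\le1$ and sparsity at most $\sigma=1+3\sqrt\varepsilon$. Its first input has the form $u(0)=\sum_il_ic_i(0)x_i(0)/p_i$, where sums run over $p_i>0$. Taking $\xi$ supported at time $0$ shows that
$$\mathbb E\big(u(0)-Kx(0)\big)^2\le\varepsilon'\|x(0)\|^2 .$$
For $x(0)=e_i$, this gives $p_i(l_i/p_i+\lambda/\sqrt n)^2\le1$, so $l_i^2\le4p_i$. For $x(0)=b$, put $\alpha=\sum_il_i/\sqrt n$. The Cauchy–Schwarz inequality gives
$$\begin{aligned}\varepsilon'&\ge(\alpha+\lambda)^2+\frac1n\sum_i\Big(\frac1{p_i}-1\Big)l_i^2\\&\ge(\alpha+\lambda)^2+\frac{\alpha^2}\sigma-\frac{4\sigma}n\ \ge\ \frac{\lambda^2}{1+\sigma}-\frac{4\sigma}n .\end{aligned}$$
Letting $n\to\infty$ and then $\lambda\to0$, the resulting lower bound on $\varepsilon'/\varepsilon$ tends to $2$. ∎

In the same limit $S\to4$, and the lower bound of part 1 tends to $1$. That bound is therefore asymptotically attained, and its term $\sqrt m$ cannot be removed.

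### Proof of Corollary 1

Here $WM=\gamma(I-z^{-1}A)$, so $\|WMe_i\|^2\le\gamma^2(1+\|A\|^2)$. Also $\gamma\ge1$, since $J\ge\|w(0)\|^2$.

Take $(Q,p)$ from Theorem 1. Put $\Lambda=\gamma^2(1+\|A\|^2)/\delta\ge1$ and $p_i'=\min(1,\Lambda p_i)$. For $p_i>0$ we have $1/p_i'-1\le(1/p_i-1)/\Lambda$. By (5), the controller $(Q,p')$ has $\theta\le\delta$. Proposition 2 and (4) give
$$\mathbb E\|z\|_N^2\le\gamma^2\|w\|^2+\delta\,\mathbb E\|z\|_N^2 .$$
Rearrange and let $N\to\infty$. ∎

### On the complexity of the designs

Algorithm 1 solves one Riccati equation offline. Once the mask is drawn, the input costs $O(m)$ arithmetic operations per reading. The convex program (4)–(5) is infinite-dimensional, and we do not bound the order of the filters in Theorem 3, part 2, or in Corollary 1.

## References

- Antunes, D. J.; and Hespanha, J. P. 2023. Optimal sampling schedules for $h_2$ and $h_\infty$ state-feedback control. arXiv:2310.17031.
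- Artstein, Z.; and Weiss, G. 2005. State nullification by memoryless output feedback. *Math. Control Signals Systems* 17.
- Bakhvalov, N. S. 1959. On the approximate calculation of multiple integrals. *Vestnik MGU* 4.
- Elia, N. 2005. Remote stabilization over fading channels. *Systems & Control Letters* 54.
- Hadach, Z.; El Hammouti, H.; Bergou, E. H.; and Saoud, A. 2025. Just few states are enough: Randomized sparse feedback for stability of dynamical systems. arXiv:2511.13870.
- Hristu, D.; and Morgansen, K. 1999. Limited communication control. *Systems & Control Letters* 37.
- Khargonekar, P. P.; and Poolla, K. 1986. Uniformly optimal control of linear time-invariant plants: Nonlinear time-varying controllers. *Systems & Control Letters* 6.
- Kostina, V.; and Hassibi, B. 2019. Rate-cost tradeoffs in control. *IEEE Trans. Automatic Control* 64.
- Krieg, D. 2019. Optimal Monte Carlo methods for $L^2$-approximation. *Constructive Approximation* 49.
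- Le Ny, J.; Feron, E.; and Dahleh, M. A. 2011. Scheduling continuous-time Kalman filters. *IEEE Trans. Automatic Control* 56.
- Li, M.; Liu, F.; Xiong, Y.; Xu, J.; Liu, T.; Yuan, W.; and Jin, S. 2026. How much sensing information is needed to control an unstable linear system? arXiv:2606.31396.
- Lin, F.; Fardad, M.; and Jovanović, M. R. 2013. Design of optimal sparse feedback gains via the alternating direction method of multipliers. *IEEE Trans. Automatic Control* 58.
- Mathé, P. 1995. The optimal error of Monte Carlo integration. *J. Complexity* 11.
- Meier, L.; Peschon, J.; and Dressler, R. 1967. Optimal control of measurement subsystems. *IEEE Trans. Automatic Control* 12.
- Novak, E. 1992. Optimal linear randomized methods for linear operators in Hilbert spaces. *J. Complexity* 8.
- Shamma, J. S.; and Dahleh, M. A. 1991. Time-varying versus time-invariant compensation for rejection of persistent bounded disturbances and robust stabilization. *IEEE Trans. Automatic Control* 36.
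- Siami, M.; Olshevsky, A.; and Jadbabaie, A. 2018. Deterministic and randomized actuator scheduling with guaranteed performance bounds. arXiv:1805.00606.
- Tzoumas, V.; Carlone, L.; Pappas, G. J.; and Jadbabaie, A. 2018. LQG control and sensing co-design. arXiv:1802.08376.
- Wangni, J.; Wang, J.; Liu, J.; and Zhang, T. 2018. Gradient sparsification for communication-efficient distributed optimization. *NeurIPS*.
- Xiao, N.; Xie, L.; and Qiu, L. 2012. Feedback stabilization of discrete-time networked systems over fading channels. *IEEE Trans. Automatic Control* 57.
- Youla, D. C.; Jabr, H. A.; and Bongiorno, J. J. 1976. Modern Wiener–Hopf design of optimal controllers, Part II. *IEEE Trans. Automatic Control* 21.
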